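# On the Universality of Model-Agnostic Meta-Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which learning algorithms can be expressed by Model-Agnostic Meta-Learning (MAML) in Reinforcement Learning (RL), where an agent adapts to a new Markov Decision Process (MDP) by running *stochastic* policy gradient from a learned initialization. For any step size in the stable range, however small, we construct a smooth policy class in which the initialization acts as a program. Unmodified stochastic policy gradient then reproduces the output of an arbitrary episodic RL algorithm, with polynomial overhead. This holds with batch size one, and with every batch size if the states record the current episode. The MDPs need positive integer rewards-to-go and one step at which the action has no effect. It follows that the best initialization matches the Bayes-optimal learner up to a polynomial number of episodes. For every batch size, we also obtain a single initialization that solves all such tabular MDPs in polynomial time. These results depend on sampling noise. With exact gradients, every smooth policy class needs exponentially many steps on a family of combination locks. With batch size $N$ and step size $\alpha$, the optimal number of steps on these locks grows as $N/\alpha^2$, and a log-linear softmax policy attains this rate.

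## 1 Introduction

Meta-reinforcement learning uses experience on past tasks to produce an agent that learns new tasks quickly. A recurrent agent [3] reads its past episodes and can in principle carry out any learning algorithm, including one that explores deliberately. MAML [2] fixes the learning algorithm to be policy gradient and learns only its starting point. This looks far more restrictive. Policy gradient is a local ascent method that stalls when directed exploration is needed [12], and several extensions of MAML were designed to improve its exploration [10, 11].

Fallah, Georgiev, Mokhtari and Ozdaglar [1] initiated the convergence theory of MAML in RL. They noted that the original objective describes adaptation with exact gradients, whereas a deployed agent has finitely many trajectories. They therefore studied the expected return $V_\zeta$ after $\zeta$ stochastic steps, for smooth policies and step sizes below the inverse smoothness constant. Their analysis concerns stationary points of $V_\zeta$. It leaves open what the best initialization can achieve, and whether the answer depends on using stochastic or exact gradients.

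**Contributions.** We answer both questions under the smoothness and step size conditions of [1].

1. Stochastic policy gradient is a universal learner, programmed by its initialization (Theorem 1). The update has no bonus, regularizer or memory outside the policy parameters. The number of steps is polynomial, even for exponentially large state spaces.
2. The optimum of $V_\zeta$ therefore approaches the Bayes-optimal return with $K$ episodes once $\zeta$ is polynomial in $K$ (Corollary 1). One initialization also finds a near-optimal policy in every tabular MDP of our model, with no coverage assumption (Corollary 2).
3. The exact-gradient formulation is not universal for any smooth policy class (Theorem 2). The number of adaptation steps must in general grow linearly with the batch size, and this is tight on our hard instances (Theorem 3).

**Related work.** Convergence to stationary points for MAML in RL is also studied in [7, 8, 9]. The closest results to ours concern supervised learning. Finn and Levine [4] show that a deep network updated by one gradient step can approximate any learning rule. Abbe and Sandon [5] show that SGD on polynomial-size networks simulates any efficient learner, and Abbe et al. [6] extend this to mini-batches. We take from [5, 6] the idea of storing data in some parameters while the model computes on them. Section 3.2 explains what is different in RL. We know of no earlier polynomial simulation theorem for policy gradient.

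Global guarantees for policy gradient typically depend on a distribution mismatch coefficient [12, 13] or add exploration bonuses and a policy cover [14]. Theorem 2 is in the spirit of the vanishing-gradient example in [12], but it covers all smooth parametrizations and all batch sizes. Chung et al. [15] show that reward baselines affect exploration in ways that variance alone does not explain.

We use two known mechanisms. State-dependent noise can produce directed motion, as observed in physics [16], in adaptive choice [17] and in SGD [18]. Also, gradient steps never decrease the norm of a scale-invariant parameter [19].

## 2 Problem formulation

Tasks are MDPs $\mathcal M_i$ drawn from a distribution $p$ on a finite set. They share finite state and action sets and a policy class $\pi(a|s;\theta)$, $\theta\in\mathbb R^d$. Each state belongs to one layer $h\in\{0,\dots,H\}$, with $H\ge1$, and discounting is absorbed into the rewards. For a trajectory $\tau=(s_0,a_0,\dots,s_H,a_H)$, let $R^h(\tau)=\sum_{t\ge h}r(s_t,a_t)$. We write $J_i$, or $J$, for the expected value of $R^0$.

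Stochastic policy gradient with step size $\alpha$ draws a batch $\mathcal D^t$ of $N$ independent trajectories from the current policy and sets

$$
\theta^{t+1}=\theta^t+\frac{\alpha}{N}\sum_{\tau\in\mathcal D^t}\sum_{h=0}^H R^h(\tau)\,\nabla_\theta\log\pi(a_h|s_h;\theta^t). \tag{1}
$$

The objective of [1] is

$$
V_\zeta(\theta)=\mathbb E_{i\sim p}\,\mathbb E\big[J_i(\theta^\zeta)\mid\theta^0=\theta\big].
$$

The objective of [2] uses the update $\theta^{t+1}=\theta^t+\alpha\nabla J_i(\theta^t)$ instead. We call this the case $N=\infty$.

**Definition 1.** A policy class is *$(G,L,\rho)$-smooth* if, for all $s$ and $a$, the function $\log\pi(a|s;\cdot)$ has gradient bounded by $G$, Hessian bounded by $L$, and $\rho$-Lipschitz Hessian on $\mathbb R^d$.

These are Assumptions 2 and 3 of [1]. If returns are at most $B$, the finite-horizon form of their bound on $\|\nabla^2J\|$ is

$$
\eta_H=B(H+1)\big((H+1)G^2+L\big).
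$$

As in [1], we work in the *stable range* $0<\alpha\le1/\eta_H$. We make two assumptions on the tasks.

**Assumption 1 (positive rewards).** Rewards are nonnegative integers, the last reward is at least $1$, and $R^0(\tau)\le B$.

**Assumption 2 (idle step).** Every episode starts at a fixed state $s_0$ with four actions $\{0,1,+,-\}$, all of which have zero reward and the same transition law. The other states have a common action set $\mathcal A$ with $|\mathcal A|\ge2$.

Any task with bounded nonnegative rewards can be put in this form, up to a rounding error. One rescales and rounds the rewards, adds $1$ to the last one, and prepends a step that does nothing. The last two changes do not affect the exact gradient.

### 2.1 Learning algorithms and agents

A *$K$-episode algorithm* chooses a Markov policy for each of $K$ episodes, using all states, actions and rewards seen so far. It then outputs a Markov policy. If the states record the history of the current episode, this includes recurrent agents. Let $V_K^\star$ be the largest expected return of the output, averaged over $p$, among these algorithms. This is the Bayes-optimal value with $K$ episodes.

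To treat all batch sizes together, we use a more general interface. Fix a feature map $\psi$ from states to $\{0,1\}^m$ that is nonzero at every state of layer $H$. The *summary* of a batch is

$$
Y(\mathcal D)=\sum_{\tau\in\mathcal D}\sum_{h=1}^H R^h(\tau)\,\psi(s_h)\ \in\ \{0,\dots,NHB\}^m\setminus\{0\}.
$$

**Definition 2.** A *family of $K$-round agents* consists of $\psi$ and an arbitrary function $F$. For a program $b\in\{0,1\}^M$, agent $b$ uses in round $k$ the deterministic policy
$$s\mapsto F(b,Y_1,\dots,Y_{k-1},s)\in\mathcal A.$$
It draws $N$ episodes and observes their summary $Y_k$. Its output is the policy for $k=K+1$.

For example, $F$ may evaluate the circuit described by $b$. A randomized agent is obtained by placing its coins in $b$.

## 3 A programmable policy class

We first define the policy class and then compare it with constructions from supervised learning.

### 3.1 The construction

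Fix a nondecreasing, piecewise polynomial $C^3$ function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. Summaries are stored in unary. The memory bits are indexed by $\mathcal I=[K]\times[m]\times[NHB]$, and bit $(k,c,q)$ is meant to equal $\mathbf 1\{Y_{k,c}\ge q\}$.

The parameter $\theta$ has the following blocks. The last column defines the initialization $\theta_b$.

| Block | Role | Initial value |
|---|---|---|
| $y\in\mathbb R$ | clock | $0$ |
| $u_k\in\mathbb R$, $k\in[K]$ | trigger for round $k$ | $0$ |
| $v_k\in\mathbb R^2$, $k\in[K]$ | shutter for round $k$ | $(1,0)$ |
| $X_k\in\mathbb R^m$, $k\in[K]$ | record of round $k$ | $0$ |
| $x_{ij}\in\mathbb R$, $i\in\mathcal I$, $j\in[n]$ | registers of bit $i$ | $0$ |
| $\vartheta_i\in\mathbb R$, $i\in[M]$ | program | $\Lambda Mb_i$ |

The clock performs a random walk through a sequence of windows. In the first window of round $k$, the trigger jumps. The next batch is written into $X_k$ at a tiny scale, and the same update closes the shutter permanently. In the remaining windows of the round, noise copies this record into the registers, which determine the next policy.

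**Constants.** For an accuracy $\epsilon\in(0,1)$, set

$$
\nu=\frac{\epsilon}{8KNH},\qquad \Lambda=\log\frac{(|\mathcal A|-1)(1-\nu)}{\nu}\ge1,
$$

$$
\delta_1=\frac\alpha N,\quad \lambda_1=\delta_1^3,\quad \delta_2=(\alpha\nu\lambda_1)^2,\quad \lambda_2=\Big(\frac{\delta_2}{m}\Big)^3,\quad \delta_3=\frac{\alpha\nu\lambda_2}{N},\quad \lambda_3=\delta_3^3,
$$

$$
\kappa=\frac{\alpha^2\lambda_3^2}{50N},\qquad n=\Big\lceil(\Lambda|\mathcal I|)^2+\frac{512\|\chi'\|_\infty^2\Lambda}{\kappa}\Big\rceil,\qquad Q=K+n|\mathcal I|.
$$

For an integer $D\ge2$, put $\bar y=10D(Q+1)$ and $\zeta_0=\lceil1600N\bar y^4/(\alpha^2\epsilon)\rceil$. Choose the smallest $D$ for which

$$
2Qe^{-\kappa(D-1)/32}\le\epsilon/8,\qquad 2N\zeta_0e^{1-D}\le\epsilon/8. \tag{2}
$$

Then $D=O(\kappa^{-1}\log(QN/(\alpha\epsilon)))$. All these constants and their inverses are bounded by a polynomial in

$$
K,\ N,\ H,\ B,\ m,\ \log|\mathcal A|,\ 1/\alpha,\ 1/\epsilon. \tag{3}
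$$

**Windows.** For $l\in[Q]$, let $\operatorname{dist}_l(y)=\big||y|-10Dl\big|$ and define

$$
\gamma_l(y)=1-\chi(\operatorname{dist}_l(y)-3D),\qquad
\omega(y)=-D+D\sum_{l=1}^Q\Big(1-\chi\Big(\frac{\operatorname{dist}_l(y)}{D}-1\Big)\Big).
$$

The gate $\gamma_l$ equals $1$ when $\operatorname{dist}_l\le3D$ and $0$ when $\operatorname{dist}_l\ge4D$, so the gates have disjoint supports. We always have $\omega\le0$. Moreover, $\omega=0$ if some $\operatorname{dist}_l\le D$, and $\omega=-D$ if all $\operatorname{dist}_l\ge2D$.

Windows are assigned round by round. Round $k$ receives first a window $l(k)$, and then one window $l(i,j)$ for each of its registers.

**The policy at the idle step.** For $i=(k,c,q)$, let $\phi_i=\chi(X_{k,c}/\delta_3-q+1)$, and put

$$
\Xi=\sum_{k}\gamma_{l(k)}(y)\sin u_k+\lambda_3\sum_{i,j}\gamma_{l(i,j)}(y)\,\phi_i\,\sin x_{ij}.
$$

We set $\pi(z|s_0;\theta)\propto e^{\Phi_z}$, where

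$$
\Phi_0=0,\qquad \Phi_1=y/\bar y,\qquad \Phi_\pm=\omega(y)\pm\Xi. \tag{4}
$$

**The policy at other states.** For a memory bit let $W_i=\frac1n\sum_j\chi(|x_{ij}|)$, and for a program bit let $W_i=\vartheta_i/(\Lambda M)$. With $i$ ranging over both kinds of bits, define

$$
w_i=\mathbf 1\{W_i>1/2\},\qquad \beta=\prod_i\chi\big(4|W_i-1/2|\big).
$$

Let $k(w)$ be the first round whose memory bits are all zero, or $K+1$ if there is none. Let $f_w$ be the policy that $F$ prescribes for the program bits of $w$ and the summaries $Y_{k,c}=\sum_qw_{(k,c,q)}$, $k<k(w)$.

Write $\operatorname{ang}(v)=\chi(\|v\|^2)\,v^{(2)}/\|v\|$, where $v^{(2)}$ is the second coordinate and $\operatorname{ang}(0)=0$. Put $\Gamma_{K+1}=0$ and, for $k\le K$,

$$
\Gamma_k(s)=\chi\Big(\frac{|u_k|}{\delta_1}\Big)\Big[\lambda_1\operatorname{ang}(v_k)+\lambda_2\Big(1-\chi\Big(\frac{\|v_k\|^2-1}{\delta_2}\Big)\Big)\sin\langle\psi(s),X_k\rangle\Big].
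$$

For $s\ne s_0$ we set

$$
\pi(a|s;\theta)\ \propto\ \exp\Big(\mathbf 1\{a=f_w(s)\}\cdot\beta\cdot\big(\Lambda+\Gamma_{k(w)}(s)\big)\Big). \tag{5}
$$

When $\beta=1$ and $\Gamma_{k(w)}(s)=0$, the prescribed action $f_w(s)$ has probability exactly $1-\nu$.

### 3.2 Comparing with constructions for supervised learning

The constructions in [4, 5, 6] write information in one update and can act on it immediately. In the stable range, one update changes every log-probability by at most $1/(H+1)$. A record must therefore be amplified over many steps, without being overwritten by later batches. This is the purpose of the shutter and the registers.

The second difference is specific to RL. To collect data, the model must execute the exploring policy, which may have a much lower return than the current one. The true gradient opposes this change, and it dominates the noise when $\alpha/N$ is small. We split each change among $n$ registers and move them one at a time. The true gradient on a register is $O(\Lambda/n)$, while its noise does not depend on $n$. For large $n$, the noise prevails on every register.

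## 4 Theoretical results

We first state the universality theorem and its consequences. We then show that sampling noise is necessary. All proofs are in the appendices.

### 4.1 Universality of stochastic policy gradient

The proof rests on two intermediate results. The first shows that zero-mean noise can switch a register permanently against a small opposing force.

**Lemma 1.** Let $\kappa\in(0,1]$, and let $(x^t)$ be adapted to a filtration $(\mathcal F_t)$, with $x^0=0$ and
$$x^{t+1}=x^t+\xi^t\cos x^t+d^t.$$
Assume that $\mathbb E[\xi^t|\mathcal F_t]=0$, $|\xi^t|\le1/8$ and $|d^t|\le\kappa/64$, and that $d^t=0$ whenever $|x^t|\ge3/4$. Let $t_0$ be a stopping time and $r\ge1$ an integer. Let $\mathcal H$ be the event that $t_0<\infty$ and $\mathbb E[(\xi^t)^2|\mathcal F_t]\ge\kappa$ for all $t_0\le t<t_0+r$. Then

$$
\mathbb P\big(\mathcal H\text{ and }|x^t|<3/4\text{ for some }t\ge t_0+r\big)\le2e^{-\kappa r/32}.
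$$

The second shows that the construction is smooth, uniformly in all its parameters.

**Proposition 1.** There is an absolute constant $C_0\ge1$ such that, whenever $\alpha\le1/2$, the policy class (4)–(5) is $(C_0,C_0,C_0)$-smooth.

We can now state the main result.

**Theorem 1.** Fix a family of $K$-round agents, a batch size $N\ge1$, an accuracy $\epsilon\in(0,1)$, and a step size $\alpha\in(0,1/\eta_H]$, where $\eta_H$ is evaluated at $G=L=1$. There are a $(1,1,1)$-smooth policy class on $\mathbb R^d$, initializations $(\theta_b)_{b\in\{0,1\}^M}$, and an integer $\zeta_0$ with the following properties.

**i)** Both $\zeta_0$ and $d-M$ are polynomial in the quantities (3). The policy and its gradient can be evaluated with $\operatorname{poly}(d)$ elementary operations and one call each to $F$ and $\psi$.

**ii)** Take any program $b$ and any MDP satisfying Assumptions 1 and 2. The iterates (1) started at $\theta_b$ can be coupled with a run of agent $b$, whose output we denote by $f$, so that with probability at least $1-\epsilon$,

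$$
\pi(f(s)|s;\theta^t)\ge1-\epsilon/H\qquad\text{for all }t\ge\zeta_0\text{ and all }s\ne s_0.
$$

Moreover, $|\mathbb E J(\theta^\zeta)-\mathbb E J(f)|\le\epsilon B$ for every $\zeta\ge\zeta_0$.

The policy class depends on neither the MDP nor the program. The next two corollaries keep the hypotheses of Theorem 1.

**Corollary 1.** Let states be binary strings of length $\ell$. Suppose that either

- (a) $N=1$, or
- (b) $N$ is arbitrary, the last reward is $1$, and $s_H$ encodes the preceding states, actions and rewards.

Then Theorem 1 applies to every family of $K$-episode algorithms, with $m=\operatorname{poly}(N,H,\ell)$ and any random coins placed in the initialization. In particular, for every task distribution there is a $(1,1,1)$-smooth policy class of polynomial dimension such that

$$
V_K^\star-\epsilon B\ \le\ \sup_\theta V_\zeta(\theta)\ \le\ V^\star_{N\zeta}\qquad\text{for all }\zeta\ge\zeta_0.
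$$

In the tabular case, the states need not record anything.

**Corollary 2.** Fix $S$ layered states, an action set $\mathcal A$, and any $N$. There are a $(1,1,1)$-smooth policy class, computable in polynomial time, and a single initialization with the following property. On every MDP with these states and actions that satisfies Assumptions 1 and 2,

$$
\mathbb E J(\theta^\zeta)\ge J^\star-\epsilon\qquad\text{for all }\zeta\ge\operatorname{poly}(S,|\mathcal A|,H,B,N,1/\alpha,1/\epsilon),
$$

where $J^\star$ is the optimal return.

### 4.2 Exact gradients and large batches

Consider the following *combination locks*, with $H\ge2$ and $\mathcal A=\{\pm1\}$. A task is a uniformly random code $c\in\{\pm1\}^{H-1}$. The idle step leads to a state $o_1$. At $o_h$, for $h<H$, action $c_h$ leads to $o_{h+1}$ and the other action leads to a failure state $\bot_{h,h+1}$. From $\bot_{h,t}$, both actions lead to $\bot_{h,t+1}$.

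The only reward is paid at step $H$. It is $2$ at $o_H$ and $1$ elsewhere. Thus $B=2$, and Corollary 2 applies.

**Theorem 2.** Consider the combination locks with any $(G,L,\rho)$-smooth policy class and any $N\in\{1,2,\dots,\infty\}$. Suppose $\bar\alpha:=\alpha\eta_H\le1$, and put $\delta=2^{-(H-1)/2}$. Then

$$
\sup_\theta V_\zeta(\theta)\le1+\delta+\delta\exp\Big(\zeta\Big(\bar\alpha\delta+\frac{2\bar\alpha^2}{N}\Big)\Big).
$$

In particular, for $H\ge9$, reaching return $3/2$ requires

$$
\zeta\ge\min\Big\{\frac{2^{(H-1)/2}}{2\bar\alpha},\ \frac{N}{4\bar\alpha^2}\Big\}.
$$

So after polynomially many steps, the optimum of the exact-gradient objective is exponentially close to the worst possible return. The optimum of the stochastic objective can be within $\epsilon$ of the best.

The term $N/\alpha^2$ is attained by a log-linear softmax policy that makes no use of the idle step. Let $\sigma$ be the logistic function. For $\theta\in\mathbb R^{H-1}$ and a fixed $\lambda\in(0,1]$, set

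$$
\pi(+1|o_h;\theta)=\sigma(\theta_h),\qquad \pi(+1|\bot_{h,h+1};\theta)=\sigma(\lambda\theta_h), \tag{6}
$$

and let the policy be uniform elsewhere. This class is $(1,1,1)$-smooth. A failure at level $h$ adds noise to $\theta_h$, and the noise fades once that level is passed reliably.

**Theorem 3.** For the class (6), any finite $N$ and any $\alpha\le1/\eta_H$,

$$
\frac1\zeta\sum_{t<\zeta}\big(2-V_t(0)\big)\le2H\lambda\big(1+\log(1+\zeta)\big)+\frac{54HN}{\alpha^2\lambda^4\zeta}.
$$

Hence, for a suitable $\lambda$, we have $V_t(0)\ge2-\epsilon$ for some $t=\tilde O\big(H^5N/(\alpha^2\epsilon^5)\big)$.

**Remark 1.** Suppose $H\ge9$ and $N/\bar\alpha\le2^{(H-1)/2}$. By Theorems 2 and 3, the fewest steps with which any $(1,1,1)$-smooth class reaches return $3/2$ is $N/\alpha^2$, up to logarithms and powers of $H$. A larger batch thus slows adaptation even if trajectories are free.

Finally, neither positivity nor the idle step can simply be dropped. The first part below is the familiar observation that policy gradient learns nothing from zero rewards.

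**Proposition 2.** **i)** If the final rewards of the locks are lowered to $1$ and $0$, then $V_\zeta(\theta)\le(N\zeta+1)2^{-(H-1)}$ for every policy class and every $\theta$.

**ii)** Consider the two bandits with rewards $(2,1)$ and $(1,2)$ and no idle step. Take any $(1,1,\rho)$-smooth class, any initialization, any $N$ and $\alpha\le1/68$. On one of the bandits, the probability that the worse arm ever has mass at least $3/4$ is at most $1/3$. So the agent that returns the worse arm cannot be simulated.

## 5 Conclusion and future work

We showed that learning an initialization for stochastic policy gradient is as expressive as learning an arbitrary RL algorithm, up to polynomial overhead. This holds for smooth policies and arbitrarily small step sizes, and it fails for exact gradients. The distinction drawn in [1] between the two objectives therefore determines which tasks can be solved efficiently.

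Our results have limitations. Theorem 1 uses a purpose-built architecture and exact arithmetic, and its polynomial has a very large degree. It exhibits good initializations but does not show that meta-training finds them. It also remains open whether Corollary 2 holds without the idle step.

## References

[1] A. Fallah, K. Georgiev, A. Mokhtari, A. Ozdaglar. On the convergence theory of debiased model-agnostic meta-reinforcement learning. *NeurIPS*, 2021.

[2] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

[3] Y. Duan et al. RL²: Fast reinforcement learning via slow reinforcement learning. arXiv:1611.02779.

[4] C. Finn, S. Levine. Meta-learning and universality: Deep representations and gradient descent can approximate any learning algorithm. *ICLR*, 2018.

[5] E. Abbe, C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.

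[6] E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

[7] K. Ji, J. Yang, Y. Liang. Theoretical convergence of multi-step model-agnostic meta-learning. *JMLR*, 2022.

[8] Y. Tang. Biased gradient estimate with drastic variance reduction for meta reinforcement learning. *ICML*, 2022.

[9] A. Beikmohammadi, S. Khirirat, S. Magnússon. Personalized federated reinforcement learning via model-agnostic meta-learning: Convergence of exact and Hessian-free meta-policy gradients. arXiv:2609.22833.

[10] B. Stadie et al. Some considerations on learning to explore via meta-reinforcement learning. arXiv:1803.01118.

[11] A. Gupta, R. Mendonca, Y. Liu, P. Abbeel, S. Levine. Meta-reinforcement learning of structured exploration strategies. *NeurIPS*, 2018.

[12] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

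[13] J. Zhang, J. Kim, B. O'Donoghue, S. Boyd. Sample efficient reinforcement learning with REINFORCE. *AAAI*, 2021.

[14] A. Agarwal, M. Henaff, S. Kakade, W. Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. *NeurIPS*, 2020.

[15] W. Chung, V. Thomas, M. Machado, N. Le Roux. Beyond variance reduction: Understanding the true impact of baselines on policy optimization. *ICML*, 2021.

[16] M. Büttiker. Transport as a consequence of state-dependent diffusion. *Z. Phys. B*, 1987.

[17] J. Denrell, J. March. Adaptation as information restriction: The hot stove effect. *Organization Science*, 2001.

[18] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

[19] T. Salimans, D. Kingma. Weight normalization: A simple reparameterization to accelerate training of deep neural networks. *NeurIPS*, 2016.

[20] J. A. Bagnell, S. Kakade, A. Ng, J. Schneider. Policy search by dynamic programming. *NeurIPS*, 2003.

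[21] D. Misra, M. Henaff, A. Krishnamurthy, J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. *ICML*, 2020.

## A Intermediate Results

### A.1 Proof of Lemma 1

The process stays in $(-\pi/2,\pi/2)$. Indeed, if $|x^t|<3/4$, then $|x^{t+1}|\le1$. Otherwise the step is at most $\frac18\cos x^t\le\frac18(\pi/2-|x^t|)$.

Let $U(x)=\sqrt{\cos x}$. Then

$$
U''(x)=-\frac{1+\cos^2x}{4\cos^{3/2}x}\le-\frac1{4\cos^{3/2}x}.
$$

Between $x$ and $x+\xi\cos x$, the cosine is at most $\frac98\cos x$. Taylor's theorem gives

$$
U(x+\xi\cos x)\le U(x)+U'(x)\,\xi\cos x-\frac{\xi^2}{16}U(x).
$$

The function $U$ is $1$-Lipschitz on $[-1,1]$, and $U(x)\ge1/2$ for $|x|<3/4$. Therefore

$$
\mathbb E[U(x^{t+1})|\mathcal F_t]\le U(x^t)\Big(1-\frac{\mathbb E[(\xi^t)^2|\mathcal F_t]}{16}+\frac\kappa{32}\mathbf 1\{|x^t|<3/4\}\Big). \tag{7}
$$

The variance condition at time $t$ is $\mathcal F_t$-measurable. Applying (7) $r$ times thus gives
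$$\mathbb E[U(x^{t_0+r})\mathbf 1_{\mathcal H}]\le(1-\kappa/32)^r.$$
From time $t_0+r$ on, stop the process when $|x^t|<3/4$. By (7), the stopped process $U(x^t)\mathbf 1_{\mathcal H}$ is a nonnegative supermartingale. On $\mathcal H$, it is at least $1/2$ when it stops. The maximal inequality completes the proof. ∎

### A.2 Proof of Proposition 1

Let $\|f\|_*$ be the supremum of the absolute directional derivatives of $f$ of orders $1$, $2$ and $3$, over all points and unit directions. Below, $C$ denotes absolute constants. By polarization, it suffices to show $\|\log\pi(a|s;\cdot)\|_*\le C$.

Every absolute value in the construction has its kink where the enclosing function is locally constant. The same holds for the singularity in $\operatorname{ang}$. So $\gamma_l$, $\omega$, $\Xi$, $\Gamma_k$, $W_i$ and $\beta$ are $C^3$.

*The idle step.* We have $\|\gamma_l\|_*\le C$, $\|\omega\|_*\le C$ and $\|\phi_i\|_*\le C\delta_3^{-3}=C/\lambda_3$. Near any point, at most one term of $\Xi$ is nonzero. Hence $|\Xi|\le1$ and $\|\Xi\|_*\le C$. The log-softmax of four variables has bounded derivatives of orders $1$ to $3$, so the chain rule gives the claim at $s_0$.

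*Other states.* The four factors in $\Gamma_k$, namely the trigger, $\operatorname{ang}$, the shutter and the sine, are bounded by $1$. Their derivatives of order $r\le3$ are at most $C\delta_1^{-r}$, $C$, $C\delta_2^{-r}$ and $m^{r/2}$, respectively. Since $\delta_2\le\delta_1$, the choice of $\lambda_1$ and $\lambda_2$ gives $|\Gamma_k|\le1$ and $\|\Gamma_k\|_*\le C$.

For a memory bit, a unit direction $e$ and $1\le r\le3$,
$$|\partial_e^rW_i|\le\frac Cn\sum_j|e_{ij}|^r\le\frac C{\sqrt n}.$$
For a program bit, $\|W_i\|_*=1/(\Lambda M)$. So the factors of $\beta$ lie in $[0,1]$, and their seminorms sum to at most $C(|\mathcal I|/\sqrt n+1/\Lambda)\le C/\Lambda$. The Leibniz rule gives $\|\beta\|_*\le C/\Lambda$, and hence $\|\beta(\Lambda+\Gamma_k)\|_*\le C$.

The vector $w$ is locally constant unless some $W_i=1/2$. Near such a point $\beta$ vanishes, so the policy is uniform. Near any other point, $\log\pi(a|s;\theta)$ equals
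$$t-\log(e^t+|\mathcal A|-1)\quad\text{or}\quad-\log(e^t+|\mathcal A|-1),$$
evaluated at $t=\beta(\Lambda+\Gamma_{k(w)}(s))$. The first three derivatives of both functions of $t$ are bounded by $1$. ∎

## B Proof of Theorem 1

**Step 1: rescaling.** Apply the construction with $\alpha/C_0^2$ in place of $\alpha$, and use the class $\theta\mapsto\pi(\cdot|\cdot;\theta/C_0)$ with the initializations multiplied by $C_0$. This class is $(1,1,1)$-smooth. Under (1), the vector $\theta/C_0$ follows stochastic policy gradient for $\pi$ with step size $\alpha/C_0^2$.

It therefore suffices to analyze (4)–(5) under the condition $\alpha B(H+1)C_0\le1$. In particular, every update has norm at most $1$. Part i) follows from the formulas in Section 3.1, since $d=1+K(m+3)+n|\mathcal I|+M$.

**Step 2: the form of an update.** Write $z(\tau)$ for the idle action of $\tau$. Then

$$
\begin{aligned}
\theta^{t+1}-\theta^t={}&\frac\alpha N\sum_{\tau\in\mathcal D^t}R^0(\tau)\Big(\nabla\Phi_{z(\tau)}-\sum_z\pi(z|s_0)\nabla\Phi_z\Big)\\
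&+\frac\alpha N\sum_{\tau\in\mathcal D^t}\sum_{h=1}^HR^h(\tau)\big(\mathbf 1\{a_h=f_w(s_h)\}-\pi(f_w(s_h)|s_h)\big)\nabla\big[\beta(\Lambda+\Gamma_{k(w)}(s_h))\big].
\end{aligned}\tag{8}
$$

By Assumption 2, $z(\tau)$ is independent of the rest of $\tau$, given the past. So the first sum has conditional mean zero.

If $|y|\le\bar y$, actions $0$ and $1$ each have probability at least $e^{-1}/(1+3e)>1/25$. If also $\omega(y)=0$, the same holds for $+$ and $-$. Suppose two actions each have probability at least $1/25$, and the partial derivatives of their logits in some coordinate differ by $\Delta$. Since $R^0\ge1$, that coordinate of the first sum has conditional variance at least

$$
\alpha^2\Delta^2/(50N). \tag{9}
$$

Define $\varsigma(\pm)=\pm1$ and $\varsigma(0)=\varsigma(1)=0$. We draw three consequences.

*Clock.* The coordinate $y$ appears only in (4). It is therefore a martingale with increments at most $1$. By (9), its conditional variance is at least $\alpha^2/(50N\bar y^2)$ while $|y|\le\bar y$. Let $t_l$ be the first time that $|y^t|\ge10Dl$. Optional stopping for $y^2$ gives

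$$
\mathbb E\,t_{Q+1}\le50N\bar y^2(\bar y+1)^2/\alpha^2\le200N\bar y^4/\alpha^2. \tag{10}
$$

For $l\le Q$, the bound on the increments also gives

$$
\gamma_l(y^t)=1\ \text{ and }\ \omega(y^t)=0\qquad\text{for }t_l\le t\le t_l+D-1. \tag{11}
$$

Moreover, all gates with index above $l$ vanish at every time up to $t_l+D$, and $t_l+D<t_{l+1}$.

*Trigger.* Suppose $u_k^t=0$. Then $\Gamma_k$ vanishes near $\theta^t$. If $\gamma_{l(k)}(y^t)\neq0$, then $\Xi=0$, so $+$ and $-$ are equally likely. In all cases,

$$
u_k^{t+1}=\delta_1\,\gamma_{l(k)}(y^t)\sum_{\tau\in\mathcal D^t}R^0(\tau)\,\varsigma(z(\tau)). \tag{12}
$$

*Registers.* The first sum in (8) changes $x_{ij}$ by $\xi\cos x_{ij}$, where

$$
\xi=\frac{\alpha\lambda_3}{N}\gamma_{l(i,j)}(y)\,\phi_i\sum_\tau R^0(\tau)\big(\varsigma(z(\tau))-\mathbb E\varsigma\big),\qquad|\xi|\le2\alpha B\lambda_3\le\frac18.
$$

The second sum changes it by at most
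$$\alpha HB(\Lambda+1)\cdot4\|\chi'\|_\infty^2/n\le\kappa/64,$$
and by zero unless $1/4<|x_{ij}|<3/4$. So every register satisfies the hypotheses of Lemma 1. By (9), the conditional second moment of $\xi$ is at least $\kappa$ at those times in (11), with $l=l(i,j)$, at which $\phi_i=1$.

**Step 3: the coupling.** Let $T_k$ be the first time that $u_k\ne0$. We define the agent's summaries $Y_1,\dots,Y_K$ recursively. Call round $k$ *on track* if:

- all earlier rounds are on track;
- $T_{k-1}<T_k<\infty$, where $T_0=0$;
- at $\theta^{T_k}$, the action $F(b,Y_1,\dots,Y_{k-1},s)$ has probability $1-\nu$ for every $s\ne s_0$.

If round $k$ is on track, each of the agent's episodes follows the corresponding episode of $\mathcal D^{T_k}$ until that episode first departs from the prescribed action. It then takes the prescribed action and continues independently. If round $k$ is not on track, the agent's batch is drawn independently.

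We include the agent's on-track batches in the filtration. Being on track is decided by the past at the stopping time $T_k$. So in both cases the agent's batch has the correct law given its earlier batches, and we have defined a run of agent $b$.

**Step 4: five unlikely events.** Each event below has probability at most $\epsilon/8$.

- $\mathcal E_1$: $t_{Q+1}>\zeta_0$. This follows from (10) and Markov's inequality.

- $\mathcal E_2$: at some time $t<\zeta_0$ with $\omega(y^t)=-D$, an episode starts with $+$ or $-$. Each such episode does so with probability at most $2e^{1-D}$, and we apply (2).

- $\mathcal E_3$: $T_k>t_{l(k)}+D-1$ for some $k$. At a time in (11) with $l=l(k)$ and $u_k=0$, each value of $\varsigma$ has probability at most $(1+e)/(3+e)<2/3$. Condition on the whole batch except one idle action. At most one value of its $\varsigma$ makes (12) vanish. Hence $\mathbb P(\mathcal E_3)\le K(2/3)^{D-1}$, which is at most $\epsilon/8$ by (2).

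- $\mathcal E_4$: for some register $x_{ij}$, with $l=l(i,j)$, we have $\phi_i=1$ at all times $t_l\le t<t_l+D-1$, yet $|x_{ij}^t|<3/4$ for some $t\ge t_l+D-1$. Apply Lemma 1 with $r=D-1$, a union bound, and (2).

- $\mathcal E_5$: some round $k$ is on track and an episode of $\mathcal D^{T_k}$ departs from the prescribed action. This has probability at most $KNH\nu=\epsilon/8$.

**Step 5: the run outside these events.** Assume that none of $\mathcal E_1,\dots,\mathcal E_5$ occurs. We repeatedly use that $\chi$ is locally constant at every argument that is at most $0$ or at least $1$. This gives two facts at once.

(A) The program coordinates never move.

(B) At all times $t\le T_k$, we have $v_k=(1,0)$ and $X_k=0$, and all registers of round $k$ are zero. Indeed, while these conditions hold and $u_k=0$, the functions $\Gamma_k$, $\phi_i$ and $\chi(|x_{ij}|)$ of round $k$ vanish near $\theta$.

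Let $l^+(k)$ be the last window of round $k$. We prove by induction that round $k$ is on track and that

$$
W_{(k,c,q)}=\mathbf 1\{Y_{k,c}\ge q\}\qquad\text{for all }c,q\text{ and all }t\ge t_{l^+(k)}+D-1. \tag{13}
$$

Assume this for the rounds before $k$, and put $l=l(k)$.

*The trigger makes a full jump.* Since $\mathcal E_1$ and $\mathcal E_3$ do not occur, $T_k\le t_l+D-1\le\zeta_0$. Let $t=T_k-1$. By (12), $\gamma_l(y^t)\ne0$ and some episode starts with $+$ or $-$. Since $\mathcal E_2$ does not occur, $\omega(y^t)\ne-D$. Together these facts force $\operatorname{dist}_l(y^t)<2D$, so $\gamma_l(y^t)=1$. The sum in (12) is a nonzero integer, and hence $|u_k^{T_k}|\ge\delta_1$.

*The round is on track.* If $k>1$, then $\gamma_l(y^t)\ne0$ implies $T_k>t_{l^+(k-1)}+D>T_{k-1}$. So (13) is in force for all earlier rounds. The gates of later rounds have been zero so far, so their triggers have not moved. By (B), the registers of rounds $k,\dots,K$ are zero at time $T_k$.

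Earlier summaries are nonzero, so $k(w)=k$. Also, $\beta=1$ near $\theta^{T_k}$, and $f_w$ is the agent's policy for round $k$. Finally, $\Gamma_k=0$ at $\theta^{T_k}$, because $\operatorname{ang}(1,0)=0$ and $X_k=0$. Thus round $k$ is on track.

*One batch is recorded.* Since $\mathcal E_5$ does not occur, $\mathcal D^{T_k}$ is the agent's batch. Every factor $\mathbf 1\{\cdot\}-\pi(\cdot)$ in (8) then equals $\nu$. At $\theta^{T_k}$ we have $\nabla_{X_k}\Gamma_k(s)=\lambda_2\psi(s)$ and $\nabla_{v_k}\Gamma_k(s)=(0,\lambda_1)$. The idle logits have zero gradient in both blocks. Therefore

$$
X_k^{T_k+1}=\delta_3Y_k,\qquad\|v_k^{T_k+1}\|^2\ge1+(\alpha\nu\lambda_1)^2=1+\delta_2. \tag{14}
$$

*The record is permanent.* Suppose both relations in (14) hold at some time. Then the second term of $\Gamma_k$ vanishes near $\theta$. Since $Y_k$ is an integer vector, each $\phi_{(k,c,q)}$ is locally constant and equals $\mathbf 1\{Y_{k,c}\ge q\}$. So $X_k$ does not move.

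The update of $v_k$ is a multiple of $\nabla\operatorname{ang}(v_k)$. This vector is orthogonal to $v_k$, because $\operatorname{ang}$ is scale-invariant near $v_k$. So $\|v_k\|$ does not decrease. By induction, (14) holds at all times $t\ge T_k+1$. Note that $T_k+1\le t_l+D<t_{l+1}$, so the record is complete before any register window of the round is reached.

*The record is copied.* Let $i=(k,c,q)$. If $Y_{k,c}<q$, then $\phi_i=0$ at all times, and all $x_{ij}$ stay at zero. If $Y_{k,c}\ge q$, then $\phi_i=1$ from time $T_k+1$ on. Since $\mathcal E_4$ does not occur, $|x_{ij}^t|\ge3/4$ for all $j$ and all $t\ge t_{l(i,j)}+D-1$. This proves (13).

**Step 6: conclusion.** Outside the five events, for all $t\ge\zeta_0\ge t_{Q+1}$, we have $\beta=1$, $k(w)=K+1$ and $f_w=f$. Hence $\pi(f(s)|s;\theta^t)=1-\nu\ge1-\epsilon/H$. The five events have total probability at most $5\epsilon/8$. Outside them, an episode departs from $f$ with probability at most $H\nu\le\epsilon/8$. Returns lie in $[0,B]$, so $|\mathbb EJ(\theta^\zeta)-\mathbb EJ(f)|\le\epsilon B$. ∎

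## C Proofs of Corollaries 1 and 2

### C.1 Proof of Corollary 1

An episode visits each layer once. A stochastic Markov policy can therefore be played by drawing one coin per layer in advance and then acting deterministically. It remains to recover an episode from the summary.

In case (a), let $\psi(s)$ place the string $(1,s)$ in the $h$-th of $H$ blocks, where $h$ is the layer of $s$. Block $h$ of $Y$ is then $R^h(\tau)\cdot(1,s_h)$. This determines the states and rewards, and the agent knows its own actions.

In case (b), read $s_H$ as an integer. Let $\psi(s_H)$ list the binary digits of $1,s_H,s_H^2,\dots,s_H^N$, and let $\psi=0$ on other layers. Since $R^H=1$, the summary determines the first $N$ power sums of the $N$ final states. Newton's identities give the monic polynomial with these integer roots, and factoring it recovers the multiset of episodes in polynomial time. A uniformly random member of this multiset has the law of one fresh episode.

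Theorem 1 now applies. For the lower bound, apply it to a Bayes-optimal algorithm, which may be taken deterministic, and fix the best value of the remaining coins. For the upper bound, note that $\zeta$ steps of (1) form an $N\zeta$-episode algorithm. ∎

### C.2 Proof of Corollary 2

We give a deterministic agent that uses only summaries. It follows policy search by dynamic programming [20], with a policy cover built layer by layer as in [21].

Let $\psi$ be the one-hot encoding of states. Under a policy $f$, the mean of $Y_s/N\in[0,B]$ is $d^f(s)V^f(s)$. Here $d^f(s)$ is the probability of visiting $s$, and $V^f(s)\in[1,B]$ is the expected reward-to-go.

Fix a default action. For a *target* state $\bar s$ in layer $k\ge1$, let $\Psi_{\bar s}(f)$ be the mean of $Y_{\bar s}/N$ when $f$ is played before layer $k$ and the default action from layer $k$ on. Then $\Psi_{\bar s}(f)=c_{\bar s}\,d^f(\bar s)$, where $c_{\bar s}\in[1,B]$ does not depend on $f$. Add a final target $\star$ in layer $H+1$, with $\Psi_\star=J$. This is the mean of the sum of $Y_s/N$ over layer $1$. Each $\Psi_{\bar s}$ is thus the value function of a nonnegative reward.

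Put $\epsilon'=\epsilon/(3B)$, $\mu=\epsilon'/(5S)$ and $\eta=\mu^2/(2BH)$. The agent makes at most $(S+1)(S|\mathcal A|+1)$ queries of the form $\Psi_{\bar s}(f)$. By Hoeffding's inequality, polynomially many rounds answer all of them within $\eta$, with probability at least $1-\epsilon'$. Assume this happens.

Process the targets in order of layer. Each target $\bar s$ receives a policy $f_{\bar s}$, and some target states are declared *known*. For $\bar s$ in layer $k$, define $f_{\bar s}$ backward for $h=k-1,\dots,1$. For each known state $s$ in layer $h$ and each action $a$, query $\Psi_{\bar s}$ on the policy that

- follows $f_s$ before layer $h$;
- plays $a$ at $s$ and the default action elsewhere in layer $h$;
- follows $f_{\bar s}$ after layer $h$.

Let $f_{\bar s}(s)$ be the action with the largest answer, and use the default action at all other states. Declare a target state $\bar s$ known if the answer to the query $\Psi_{\bar s}(f_{\bar s})$ is at least $2\mu$.

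A known state satisfies $d^{f_s}(s)\ge\mu/B$. The queries for two actions at $s$ differ by $d^{f_s}(s)$ times the difference of their action values under $f_{\bar s}$. Hence $f_{\bar s}(s)$ is greedy up to an error $2\eta B/\mu=\mu/H$.

Now take any policy $f$, and count its reward for target $\bar s$ only on episodes that visit no unknown state before layer $k$. We claim that, from a state in layer $h<k$, this quantity exceeds the value of $f_{\bar s}$ by at most $(k-h)\mu/H$. At unknown states this holds because rewards are nonnegative. At known states it follows by backward induction from the greedy property. So the expected counted reward of $f$ is at most $\Psi_{\bar s}(f_{\bar s})+\mu$.

If $\bar s$ is unknown, then $\Psi_{\bar s}(f_{\bar s})\le3\mu$. Since $c_{\bar s}\ge1$, any policy has $\bar s$ as its first unknown state with probability at most $4\mu$. An optimal policy therefore visits an unknown state with probability at most $4S\mu$. Taking $\bar s=\star$ gives

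$$
J(f_\star)\ge J^\star-4SB\mu-\mu\ge J^\star-\epsilon'B.
$$

The agent outputs $f_\star$, so its expected return is at least $J^\star-2\epsilon'B$. Theorem 1 with accuracy $\epsilon'$ completes the proof. ∎

## D Proof of Theorem 2

For a code $c$, let $P(\theta)=\prod_{h=1}^{H-1}\pi(c_h|o_h;\theta)$, so that $J=1+P$. For every $\theta$, the average of $P(\theta)$ over codes is $\delta^2$. With $\eta=\eta_H/2=(H+1)^2G^2+(H+1)L$, we have

$$
\|\nabla P\|\le\sqrt\eta\,P,\qquad\|\nabla^2P\|\le\eta P.
$$

A single-trajectory gradient estimate has norm at most $2\sqrt\eta$. So, given $\theta$, the update $\Delta$ satisfies

$$
\mathbb E\Delta=\alpha\nabla P,\qquad\|\Delta\|\le2\alpha\sqrt\eta,\qquad\mathbb E\|\Delta\|^2\le\alpha^2\eta\,(P^2+4/N).
$$

Along the segment from $\theta$ to $\theta+\Delta$, the function $\log P$ changes by at most $2\alpha\eta=\bar\alpha\le1$. Taylor's theorem gives

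$$
\mathbb EP(\theta+\Delta)\le P+\frac{\bar\alpha}2P^2+\frac e8\bar\alpha^2P\Big(P^2+\frac4N\Big)\le P\Big(1+\bar\alpha P+\frac{2\bar\alpha^2}N\Big).
$$

Let $T$ be the first time that $P(\theta^t)\ge\delta$. Then

$$
\delta\,\mathbb P(T\le\zeta)\le\mathbb EP(\theta^{T\wedge\zeta})\le P(\theta^0)\exp\big(\zeta(\bar\alpha\delta+2\bar\alpha^2/N)\big).
$$

Also $\mathbb EP(\theta^\zeta)\le\delta+\mathbb P(T\le\zeta)$. Averaging over codes proves the first claim.

If $H\ge9$, then $\delta\le1/16$, and return $3/2$ forces $\zeta(\bar\alpha\delta+2\bar\alpha^2/N)\ge1$. One of the two terms is then at least $1/2$, which gives the second claim. ∎

## E Proof of Theorem 3

Changing the sign of $c_h$ amounts to changing the sign of $\theta_h$, so we may assume $c=(1,\dots,1)$. Let $P=\prod_h\sigma(\theta_h)$, and let
$$q_h=\sigma(-\theta_h)\prod_{h'<h}\sigma(\theta_{h'})$$
be the probability of failing at level $h$. Then $\sum_hq_h=1-P$ and $q_h\le e^{-\theta_h}$.

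Fix $h$, and let $g$ be coordinate $h$ of a single-trajectory gradient estimate. Its mean is $P\sigma(-\theta_h)\in[0,q_h]$. There are three cases.

- If $o_h$ is not reached, then $g=0$.
- If level $h$ is passed, then $|g|\le2\sigma(-\theta_h)$.
- If the episode fails at level $h$, then $g=-\sigma(\theta_h)+\lambda\big(\mathbf 1\{a_{h+1}=+1\}-\sigma(\lambda\theta_h)\big)$.

Hence $|g|\le2$ and $\mathbb Eg^2\le8q_h$. In the third case, $g$ has conditional variance $\lambda^2\sigma'(\lambda\theta_h)$, which is at least $\lambda^2/6$ when $|\theta_h|\le1/\lambda$. Given the past, the increment $\Delta$ of $\theta_h$ therefore satisfies

$$
|\Delta|\le1,\qquad0\le\mathbb E\Delta\le\alpha q_h,\qquad\mathbb E\Delta^2\le8\alpha^2q_h,
$$

$$
\mathbb E\Delta^2\ge\frac{\alpha^2\lambda^2q_h}{6N}\qquad\text{if }|\theta_h|\le1/\lambda. \tag{15}
$$

In particular, $\theta_h$ and $e^{\theta_h}$ are submartingales. We have $e^\Delta\le1+\Delta+\Delta^2$ and $\alpha\le1/24$. So the mean of $e^{\theta_h}$ grows by at most $\alpha+8\alpha^2\le1$ per step. Doob's inequality gives $\mathbb P(\max_{t\le\zeta}\theta_h^t\ge u)\le(1+\zeta)e^{-u}$, and hence

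$$
\mathbb E\max_{t\le\zeta}\theta_h^t\le U:=1+\log(1+\zeta).
$$

Let $T$ be the first time that $|\theta_h^t|\ge1/\lambda$. An upper exit by time $\zeta$ has probability at most $\lambda U$, by Markov's inequality. The same bound holds for a lower exit, because
$$0\le\mathbb E\theta_h^{T\wedge\zeta}\le U-\lambda^{-1}\,\mathbb P(\text{lower exit by time }\zeta).$$
Thus $\mathbb P(T\le\zeta)\le2\lambda U$.

Before time $T$, we have $\theta_h+1/\lambda>0$ and $\mathbb E\Delta\ge0$. So the conditional mean increment of $(\theta_h+1/\lambda)^2$ is at least $\mathbb E\Delta^2$. At time $T\wedge\zeta$, this square is at most $9/\lambda^2$. By (15),

$$
\mathbb E\sum_{t<\zeta}q_h^t\le\frac{54N}{\alpha^2\lambda^4}+2\lambda U\zeta.
$$

Summing over $h$ and dividing by $\zeta$ proves the inequality. For the last claim, take $\lambda=\epsilon/(4HU)$ and the smallest $\zeta$ with $\zeta\ge108HN/(\alpha^2\lambda^4\epsilon)$. ∎

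## F Proof of Proposition 2

**i)** The parameter does not move until some episode opens the lock. For a given code, this happens within $\zeta$ steps with probability at most $N\zeta P(\theta)$. Otherwise the final return is $P(\theta)$. Averaging over codes proves the bound.

**ii)** Let $z(\theta)$ be the log-odds of the better arm. On one of the two bandits, $z(\theta^0)\ge0$. We have $s:=\|\nabla z\|^2\le4$ and $\|\nabla^2z\|\le2$. The update is $\alpha\xi\nabla z$, where $\xi$ is the batch mean of $r\cdot(\mathbf 1\{\text{better arm}\}-\sigma(z))$. Thus $|\xi|\le2$, $\mathbb E\xi=\sigma'(z)$ and $\mathbb E\xi^2\le4\sigma'(z)$.

By Taylor's theorem, $z$ increases by at least $x=\alpha\xi s-\alpha^2\xi^2s$. Since $|x|\le2\alpha|\xi|s\le1$,

$$
\mathbb Ee^{-x}\le1-\mathbb Ex+\mathbb Ex^2\le1-\alpha s\,\sigma'(z)\,(1-68\alpha)\le1.
$$

So $e^{-z(\theta^t)}$ is a nonnegative supermartingale with initial value at most $1$. The worse arm has mass at least $3/4$ only if $e^{-z}\ge3$. By the maximal inequality, this ever happens with probability at most $1/3$. ∎
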